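# The Cost of Combining the Stochastic Counterpart and Stochastic Approximation Methods for Nonsmooth Convex Sample Performances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulation runs are needed to minimize an expected performance globally, to accuracy $\epsilon$, over $d$ parameters of the input law and $p$ parameters of the sample performance. The sample performance is bounded, Lipschitz and convex in its parameters, which lie in the unit ball, and it may have kinks. The input density is known, and its logarithm has bounded first and second derivatives in its own parameters. No convexity is assumed in those. Let $q=\min(p,\epsilon^{-2})$. For fixed $d$, and up to logarithmic factors, a multilevel combination of the stochastic counterpart and stochastic approximation methods uses $q^{1/4}\epsilon^{-2}$ runs if $d=1$, and $q^{1/2}\epsilon^{-1-d/2}$ runs if $d\ge2$. The same runs give the optimal value and a near-optimal solution for every input law in the family. Under a nondegeneracy condition on the inputs, no algorithm does better in the worst case, provided that $d\le2$ or $p\ge\log(1/\epsilon)$. Under that condition, and for $p\ge d\log(1/\epsilon)$, algorithms that draw new random numbers for every run need $\epsilon^{-2-d/2}$ runs, as many as grid search. The upper bound extends to steady-state models with geometric convergence and light-tailed scores.

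**Keywords:** Stochastic counterpart, stochastic approximation, likelihood ratio, global optimization, oracle complexity.

## 1. Introduction

Consider a simulation model with mean output

$$\ell(v,\theta)=E_v\{L(Y,\theta)\},\qquad v\in V\subset\mathbb R^d,\quad\theta\in\Theta\subset\mathbb R^p. \tag{1}$$

The input $Y$ has a known density $f(y,v)$, while $L$ is available only through the simulator. One *run* at a chosen pair $(y,\theta)$ returns $L(y,\theta)$ and a subgradient $\nabla_\theta L(y,\theta)$. Write $\Phi(v)=\min_{\theta\in\Theta}\ell(v,\theta)$. We ask how many runs each of the following tasks requires.

(i) *The "what-if" problem.* Find functions $\hat\Phi$ and $\hat\theta$ such that

$$|\hat\Phi(v)-\Phi(v)|\le\epsilon\quad\text{and}\quad\ell(v,\hat\theta(v))\le\Phi(v)+\epsilon\qquad\text{for all }v\in V. \tag{2}$$

(ii) *The optimization problem.* Find one pair such that

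$$\ell(\hat v,\hat\theta)\le\min_{V\times\Theta}\ell+\epsilon. \tag{3}$$

For example, $v$ may be the arrival rate of a queue and $\theta$ its deterministic service time. A waiting time is a maximum of partial sums, so it is convex and piecewise linear in $\theta$. Its expectation is smooth in $v$, but need not be convex in $(v,\theta)$. This is the structure that we assume.

Either parameter alone is easy. Up to logarithmic factors, the stochastic counterpart (SC) method [22] handles $v$ with $\epsilon^{-2}$ runs, because likelihood ratios make each run serve all values of $v$. Stochastic approximation (SA) handles $\theta$ with $\epsilon^{-2}$ runs, whatever $p$ is [18], [19]. Dussault, Labrecque, L'Ecuyer and Rubinstein [5] asked how to combine the two methods. They proposed alternating and parallel schemes, and studied the convergence of one of them when $\ell$ is jointly strongly convex. Without joint convexity, the methods conflict: SC wants every $v$ to share the same runs, whereas SA must place its runs near a minimizer that moves with $v$.

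The standard remedy is to solve a separate problem at each point of a grid; see [7], [17] for the grid sizes needed. For (3), a mesh of order $\sqrt\epsilon$, with SA at each point, costs about $\epsilon^{-2-d/2}$ runs. We know of no better published guarantee for this class. Dong, Grigas and Gupta [4] improve on grids when the objective is smooth and strongly convex and the solution path is regular. Multilevel methods [10], [21] estimate parameter-dependent integrals, without an inner minimization. Recent work on decision-dependent distributions [16], [25] seeks stationary points when the objective is not convex.

Our answer is the quantity

$$\mathcal N=\begin{cases}q^{1/4}\,\epsilon^{-2},&d=1,\\ q^{1/2}\,\epsilon^{-1-d/2},&d\ge2,\end{cases}\qquad q=\min(p,\epsilon^{-2}). \tag{4}$$

Let $d$ be fixed, let $L$ be bounded, Lipschitz and convex in $\theta$, and let $\log f$ have two bounded derivatives in $v$. Proposition 1 solves both problems with $\mathcal N$ runs, up to logarithmic factors. Proposition 2 gives the matching lower bound, already for (3), if the inputs are nondegenerate (Assumption 2) and either $d\le2$ or $p\ge\log(1/\epsilon)$.

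Thus two problems whose costs do not depend on $p$ combine into one whose cost does. For $p\le\epsilon^{-2}$, the price is a factor $p^{1/4}$ with one distribution parameter, and $p^{1/2}$ with two. Our algorithm improves on the grid by a power of $1/\epsilon$ whenever $p\le\epsilon^{-a}$ with $a<2$. Once $p\ge\epsilon^{-2}$, the grid is optimal. For $d\ge3$ and $p<\log(1/\epsilon)$, we do not obtain matching bounds.

Section 2 constructs the estimators and the design points. Section 3 gives the algorithm and its analysis, the lower bounds, and an application to steady-state performance.

## 2. The "What-if" Problem

We split $\ell$ into a part that is affine in $\theta$ and a nonnegative remainder. The first will be estimated by SC, as a function of both parameters. The second will be left to SA.

Norms are Euclidean, or operator norms for matrices, and $x^\pm=\max(\pm x,0)$. Until Section 3.2, the letters $C$ and $c$ denote positive constants that depend only on $d$.

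### 2.1. Selecting the Reference Parameter Value

**Assumption 1**

*(i) $V=[0,1]^d$, and $\Theta$ is a compact convex subset of the unit ball of $\mathbb R^p$ with nonempty interior.*

*(ii) $L(y,\cdot)$ is convex, $|L|\le1$, and $\|\nabla_\theta L\|\le1$. Both functions are jointly measurable.*

*(iii) The density $f$ can be evaluated and sampled. It is positive and twice continuously differentiable in $v$. For some $\kappa\ge1$, one has $\|\nabla_vf\|\le\kappa f$ and $\|\nabla_v^2f\|\le\kappa^2f$.*

Fix $\eta=1/480$. Divide $V$ into $\lceil2\kappa\sqrt d/\eta\rceil^d\le C\kappa^d$ equal cubes, to be treated separately. Take the center $v_0$ of such a cube as the reference parameter, and rescale the cube to $[0,1]^d$. The likelihood ratio $W(y,v)=f(y,v)/f(y,v_0)$ then satisfies

$$|W-1|\le\eta,\qquad\|\nabla_vW\|\le1,\qquad\|\nabla_v^2W\|\le1. \tag{5}$$

Until Section 3.2, we assume (5) and draw all inputs from $f(\cdot,v_0)$. In particular, $\|\nabla_v\ell\|\le1$ and $\|\nabla_v^2\ell\|\le1$.

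### 2.2. Tangents as Control Variates

A run at $(y,z)$ gives a tangent to $L(y,\cdot)$. We denote this tangent and its remainder by

$$T(y,z;u)=L(y,z)+\langle\nabla_\theta L(y,z),u-z\rangle,\qquad D(y,z;u)=L(y,u)-T(y,z;u).$$

For $u,z,\theta\in\Theta$, one has $0\le D\le4$ and

$$\langle\nabla_\theta L(y,\theta)-\nabla_\theta L(y,z),\theta-u\rangle=D(y,z;\theta)-D(y,z;u)+D(y,\theta;u). \tag{6}$$

Let $\nu$ be a finitely supported law on $\Theta$, and let $z\sim\nu$ be independent of $Y$. Put

$$a_\nu(v,u)=E[W(Y,v)T(Y,z;u)],\qquad D_\nu(u)=E[D(Y,z;u)].$$

The function $a_\nu$ is affine in $u$. Since $D\ge0$, (5) gives

$$|\ell(v,u)-a_\nu(v,u)-D_\nu(u)|\le\eta D_\nu(u). \tag{7}$$

Averages of tangents along an SA trajectory serve as lower bounds in [12], and gradients at an earlier point serve as control variates in [11]. The variance bound in [11] rests on Lipschitz gradients. Here we shall rely on the sign of $D$ instead.

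### 2.3. Many Values of $v$: the "What-if" Design

The function $\Phi$ can have kinks, near which an optimal $\theta$ deteriorates quickly as $v$ moves. We avoid this by indexing the design through a quadratic envelope, as in [14]. For $w\in\mathbb R^d$, define

$$G(w,\theta)=\max_{v\in V}\{\ell(v,\theta)-\|v-w\|^2\},\qquad\Psi(w)=\min_{\theta\in\Theta}G(w,\theta),$$

and $\Delta(w,\theta)=G(w,\theta)-\Psi(w)$. The gap $\Delta$ is nonnegative and convex in $\theta$. Let $Q=[-1/2,3/2]^d$.

**Lemma 1** *For all $w,w'$ and $\theta$,*

$$\Delta(w',\theta)\le2\Delta(w,\theta)+4\|w-w'\|^2. \tag{8}$$

*For each $v\in V$, there is $w_v\in Q$ such that, for all $w$,*

$$\Psi(w)+\|v-w\|^2\le\Phi(v)+2\|w-w_v\|^2. \tag{9}$$

**Proof:** Suppose that $\phi$ is continuous on $V$ and that $\phi(v)-\|v\|^2/2$ is concave. Then

$$M_\phi(w)=\max_{v\in V}\{\phi(v)-\|v\|^2+2\langle v,w\rangle\}$$

is the conjugate of a 1-strongly convex function, evaluated at $2w$. So it is convex, with a 4-Lipschitz gradient. This applies to $\ell(\cdot,\theta)$ and to $\Phi$.

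We have $G(w,\theta)=M_{\ell(\cdot,\theta)}(w)-\|w\|^2$. The convex–concave minimax theorem gives $\Psi(w)=M_\Phi(w)-\|w\|^2$. Hence

$$\Delta(w+x,\theta)+\Delta(w-x,\theta)\le2\Delta(w,\theta)+4\|x\|^2,$$

and (8) follows because $\Delta\ge0$.

The left side of (9) is at least $\Phi(v)$ and has a 4-Lipschitz gradient in $w$. It therefore suffices to find $w_v\in Q$ at which it equals $\Phi(v)$. Let $\theta^*$ minimize $\ell(v,\cdot)$, and take $w_v=v-\nabla_v\ell(v,\theta^*)/2$. Then $v$ is a stationary point of the concave function maximized in $G(w_v,\theta^*)$. So $\Psi(w_v)\le G(w_v,\theta^*)=\Phi(v)-\|v-w_v\|^2$. ∎

At *level* $k$, divide $Q$ into $2^{kd}$ equal closed cubes. Let $w_B$ be the center of the cube $B$, and put $\delta_k=4d\,4^{-k}$. If $B$ has level $k$, then

$$4\|w-w_B\|^2\le\delta_k\qquad\text{for all }w\in B. \tag{10}$$

## 3. Optimization

### 3.1. A Combined Algorithm

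Let $\epsilon,\alpha\in(0,1)$, and let $K$ be the first level with $10\delta_K\le\epsilon$. Define

$$\Lambda=\log\frac{e\kappa}{\epsilon\alpha},\qquad\Gamma=4K,\qquad N_k=\left\lceil C_0\Lambda^4\,\frac{\min(1,\sqrt p\,\delta_k)}{\delta_K^2}\right\rceil, \tag{11}$$

where $C_0\ge3$ is a large constant depending on $d$. Call level $k$ *coarse* if $\sqrt p\,\delta_k\ge1$, and *fine* otherwise.

Given gradient estimates $g_1,g_2,\ldots$, we use two SA recursions. At a coarse level, we start anywhere in $\Theta$ and take projected steps:

$$\theta_{n+1}=\pi_\Theta\big[\theta_n-g_n/(\Gamma\sqrt{N_k})\big]. \tag{12}$$

At a fine level, $\theta_n$ is the mean of the density on $\Theta$ proportional to

$$\exp\Big\{-\frac p2\|u\|^2+\lambda\sum_{i<n}\psi(\langle g_i,\theta_i-u\rangle)\Big\},\qquad\psi(x)=x-\eta|x|. \tag{13}$$

Here $\lambda=c_0\sqrt p/\Gamma$, with $c_0$ a small absolute constant.

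**Algorithm 1: Multilevel SC–SA algorithm**

1. *Let $\nu_Q$ be the point mass at any $z\in\Theta$. From $N_0$ independent inputs, form $\hat a_Q(v,u)=N_0^{-1}\sum_nW(Y_n,v)T(Y_n,z;u)$.*

2. *FOR $k=1,\ldots,K$, and each cube $B$ of level $k$, with parent $A$:*

   (a) *For $n=1,\ldots,N_k$, obtain $\theta_n$ from (12) or (13), and solve the stochastic counterpart*
   $$v_n\in\arg\max_{v\in V}\{\hat a_A(v,\theta_n)-\|v-w_B\|^2\}.$$
   *Draw a new input $Y_n$ and a point $z_n\sim\nu_A$ independently, and set*
   $$g_n=\nabla_u\hat a_A(v_n,\theta_n)+\nabla_\theta L(Y_n,\theta_n)-\nabla_\theta L(Y_n,z_n).$$
   *Let $\nu_B$ be the empirical law of $\theta_1,\ldots,\theta_{N_k}$, and $\bar\theta_B$ its mean.*

   (b) *Draw $N_k$ new triples $(Y_n,z_n,z_n')$, with all components independent, $z_n\sim\nu_B$ and $z_n'\sim\nu_A$. Set*
   $$\hat a_B(v,u)=\hat a_A(v,u)+\frac1{N_k}\sum_nW(Y_n,v)\,[T(Y_n,z_n;u)-T(Y_n,z_n';u)]. \tag{14}$$

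3. *For each $B$ of level $K$, put $\hat\Psi_B=\max_{v\in V}\{\hat a_B(v,\bar\theta_B)-\|v-w_B\|^2\}$. Return*
   $$\hat\Phi(v)=\min_B\{\hat\Psi_B+\|v-w_B\|^2\}$$
   *and $\hat\theta(v)=\bar\theta_B$ for a minimizing $B$. For problem (3), return a minimizer $\hat v$ of $\hat\Phi$, together with $\hat\theta(\hat v)$.*

**Remark 1** There are about $h^{-d}$ cubes of side $h$, and each costs about $\min(1,\sqrt p\,h^2)\epsilon^{-2}$ runs. The maximum of the product over $\sqrt\epsilon\le h\le1$ is $\mathcal N$. The telescoping sum (14) is the multilevel device of [10], applied here to tangents whose locations SA has selected.

**Proposition 1** *Under Assumption 1, Algorithm 1, applied to each of the cubes of Section 2.1, satisfies (2) and (3) with probability at least $1-\alpha$. It uses at most $C\kappa^d\Lambda^5\mathcal N$ runs, and runs each generated input at most twice.*

**Proof:** We need two lemmas, in each of which the dimension enters through $\sqrt p$. Call an affine function $X$ *normalized* if $|X(0)|\le1$ and $\|\nabla X\|\le1$. Given a filtration, $E_{n-1}$ denotes integration under the conditional law at time $n-1$.

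For adapted normalized affine functions $X_1,\ldots,X_N$, apply the Hoeffding inequality for martingales in Hilbert space [20, Theorem 3.5] to their coefficients. With probability at least $1-\alpha_1$, it gives

$$\sup_{\|u\|\le1}\Big|\sum_n[X_n(u)-E_{n-1}X_n(u)]\Big|\le C\sqrt{N\log(2/\alpha_1)}. \tag{15}$$

The first lemma replaces this by a relative error. Its proof uses the Gaussian perturbation argument of [13] at many scales, in the spirit of [1].

**Lemma 2** *Let $X_1,\ldots,X_N$ be adapted normalized affine functions. Let $\chi,\alpha_1\in(0,1]$ and $\Lambda_1=\log(eNp/\alpha_1)$. With probability at least $1-\alpha_1$, for all $\|u\|\le1$,*

$$\Big|\sum_n[X_n^+(u)-E_{n-1}X_n^+(u)]\Big|\le\chi\sum_nE_{n-1}X_n^+(u)+\frac{C\sqrt p\,\Lambda_1^2}{\chi}.$$

**Proof:** The left side is at most $2N$, so we may assume $N\ge\sqrt p$. Put $\sigma_j=2^j/\sqrt p$ and $b_j=4\sqrt{\Lambda_1}\,\sigma_j$. Let $J\ge0$ be the first index with $\sigma_J\ge1$, and let $Z$ be standard normal in $\mathbb R^p$. For a normalized $X$, define

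$$R_j(u)=E_Z(X(u+\sigma_jZ)-b_j)^+,\qquad\phi_{-1}=X^+-R_0,$$

$$\phi_j(u)=(X(u)-b_j)^+-E_Z(X(u+\sqrt3\,\sigma_jZ)-2b_j)^+,\qquad0\le j<J.$$

Since $E_Z\phi_j(u+\sigma_jZ)=R_j(u)-R_{j+1}(u)$, we have

$$X^+(u)=\phi_{-1}(u)+\sum_{j=0}^{J-1}E_Z\phi_j(u+\sigma_jZ)+R_J(u). \tag{16}$$

Set $b_{-1}=b_0$. Jensen's inequality gives $\phi_j\le b_j$ for $-1\le j<J$.

A centered normal variable $\xi$ with standard deviation at most $\sigma$ satisfies $E(\xi-b)^+\le\sigma e^{-b^2/(2\sigma^2)}/\sqrt{2\pi}$ for $b\ge0$. With the subadditivity of $x^+$, this gives $\phi_j\ge-1/N$ on $\mathbb R^p$. It also gives $0\le R_J\le1/N$ on the unit ball, because $X\le2$ there, $\sigma_J<2$, and $b_J-2\ge2\sqrt{\Lambda_1}\,\sigma_J$.

Let $\zeta_{jn}$ be the function $\phi_j+1/N$ built from $X_n$. It takes values in $[0,2b_j]$. For either choice of sign, put

$$M_j(u)=\pm\sum_n[\zeta_{jn}(u)-E_{n-1}\zeta_{jn}(u)]-\chi\sum_nE_{n-1}\zeta_{jn}(u).$$

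Use $e^x\le1+x+x^2$ for $|x|\le1$, together with $\zeta_{jn}^2\le2b_j\zeta_{jn}$. Successive conditioning gives

$$E\exp\{\chi M_j(u)/(2b_j)\}\le1\qquad\text{for each }u\in\mathbb R^p. \tag{17}$$

Let $\alpha_2=\alpha_1/(2J+2)$ and $j\ge0$. By (17) and Markov's inequality, $E_Z\exp\{\chi M_j(\sigma_jZ)/(2b_j)\}\le1/\alpha_2$ with probability at least $1-\alpha_2$. The relative entropy of $u+\sigma_jZ$ with respect to $\sigma_jZ$ is $\|u\|^2/(2\sigma_j^2)$. On that event, the variational inequality for relative entropy therefore yields

$$E_ZM_j(u+\sigma_jZ)\le\frac{2b_j}\chi\Big(\frac1{2\sigma_j^2}+\log\frac1{\alpha_2}\Big)\qquad\text{for all }\|u\|\le1.$$

For $j=-1$, apply (17) on a $1/N$-net of the ball with at most $(3N)^p$ points. As $\phi_{-1}$ is 2-Lipschitz, we obtain, with probability at least $1-\alpha_2$,

$$M_{-1}(u)\le\frac{2b_0}\chi\Big(p\log(3N)+\log\frac1{\alpha_2}\Big)+C\qquad\text{for all }\|u\|\le1.$$

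These bounds add up to at most $C\sqrt p\,\Lambda_1^{3/2}/\chi$. In (16), the term $R_J$ and the shifts by $1/N$ contribute at most $J+2$ more. A union bound over $j$ and the two signs completes the proof. ∎

The second lemma is deterministic. Regret bounds of order $\sqrt p$ of this kind are due to Sakaue [23], [24]; see also [8]. We claim no novelty for that order, and prove the form that we need by exponential weighting, as in [9].

**Lemma 3** *If $\|g_n\|\le\Gamma$ and $c_0$ is small enough, then recursion (13) satisfies*

$$\sum_{n=1}^N\psi(\langle g_n,\theta_n-u\rangle)\le C\Gamma\sqrt p\,\log(eN)\qquad\text{for all }u\in\Theta.$$

**Proof:** Let $Z_n$ be the integral of (13) over $\Theta$, and let $U$ have the corresponding density. Put $X=\lambda\langle g_n,\theta_n-U\rangle$. Then $EX=0$ and $Z_{n+1}/Z_n=Ee^{\psi(X)}$.

Since $\psi$ is concave, the density of $U$ is $e^{-p\|u\|^2/2}$ times a log-concave function. Such a density has covariance at most $I/p$ [2]. Hence $m:=E|X|\le c_0$. Borell's inequality for log-concave laws [3, Section 2.4] gives $(E|X|^j)^{1/j}\le C_1jm$ for all $j\ge1$, with $C_1$ absolute. Therefore, for small $c_0$,

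$$Ee^{\psi(X)}\le1-\eta m+\sum_{j\ge2}(2eC_1m)^j\le1.$$

It follows that $Z_{N+1}\le\operatorname{vol}\Theta$. On the other hand, integrating only over the set $(1-1/N)u+\Theta/N$ gives

$$Z_{N+1}\ge N^{-p}\operatorname{vol}\Theta\cdot\exp\Big\{-\frac p2+\lambda\Big(\sum_n\psi(\langle g_n,\theta_n-u\rangle)-4\Gamma\Big)\Big\}.$$

Comparing the two bounds proves the lemma. ∎

We return to the proposition. Write $a_B$ and $D_B$ for $a_{\nu_B}$ and $D_{\nu_B}$. We show by induction that every cube $B$ of level $k$ satisfies, for all $u\in\Theta$, $v\in V$ and $w\in B$,

$$D_B(u)\le2\Delta(w_B,u)+\delta_k, \tag{18}$$

$$|\hat a_B(v,u)-a_B(v,u)|\le\frac{k+1}{K+1}\,\eta\,[\Delta(w,u)+\delta_K], \tag{19}$$

and, if $k\ge1$,

$$\Delta(w_B,\bar\theta_B)\le\delta_k. \tag{20}$$

Let $V_0$ be a grid that approximates every point of $V$ within $\eta\delta_K/(32(K+1))$. We shall invoke (15) or Lemma 2 a bounded number of times for each cube and each point of $V_0$, conditionally on the earlier steps. Counting the subdivision in Section 2.1, there are at most $C\kappa^d\epsilon^{-C}$ invocations. We can thus choose $\alpha_1$, with $\log(1/\alpha_1)\le C\Lambda$, so that all of them succeed with probability at least $1-\alpha$. We work on that event.

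Note that $K+1\le C\Lambda$. At a fine level, $p<\delta_K^{-2}$, so $\Lambda_1\le C\Lambda\log C_0$.

At the root, (18) holds because $D\le4\le\delta_0$. The root is coarse, so (15) gives (19) on $V_0$ with half the permitted error, if $C_0$ is large. The error is 6-Lipschitz in $v$, and (19) follows on $V$.

Now let $B$ have level $k\ge1$, and let its parent $A$ satisfy (18) and (19). Abbreviate $\Delta(u)=\Delta(w_B,u)$, $\delta=\delta_k$ and $N=N_k$.

*The SA step.* Since $\delta_{k-1}=4\delta$, (8), (10) and (18) give

$$D_A(u)\le4\Delta(u)+12\delta. \tag{21}$$

Define

$$b(u)=\max_{v\in V}\{\hat a_A(v,u)-\|v-w_B\|^2\},\qquad F(u)=b(u)+D_A(u)-\Psi(w_B).$$

By (7), (21), and (19) for $A$ at $w=w_B$,

$$|F(u)-\Delta(u)|\le\eta D_A(u)+\eta[\Delta(u)+\delta]\le13\eta[\Delta(u)+\delta]. \tag{22}$$

In particular, $|F|\le2\Delta+\delta$.

Put $r_n(u)=\langle g_n,\theta_n-u\rangle$. The first term of $g_n$ is a subgradient of $b$ at $\theta_n$. Its norm is at most $2+4(k-1)$, so $\|g_n\|\le\Gamma$. By (6),

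$$r_n(u)\ge b(\theta_n)-b(u)+D(Y_n,z_n;\theta_n)-D(Y_n,z_n;u)+D(Y_n,\theta_n;u). \tag{23}$$

Let $\bar\Delta=N^{-1}\sum_n\Delta(\theta_n)$ and $S(u)=\Delta(u)+\bar\Delta+2\delta$. Take conditional expectations in (23) and average over $n$. The last term averages to $D_B(u)$, so (22) gives

$$\frac1N\sum_nE_{n-1}r_n(u)\ge\bar\Delta-\Delta(u)+D_B(u)-13\eta S(u). \tag{24}$$

Because $D\ge0$, (23) also gives $r_n^-(u)\le[b(u)-b(\theta_n)]^++D(Y_n,z_n;u)$. Hence

$$E_{n-1}r_n^-(u)\le|F(u)|+|F(\theta_n)|+D_A(\theta_n)+D_A(u)\le6\Delta(u)+6\Delta(\theta_n)+26\delta. \tag{25}$$

The average over $n$ of the right side is at most $13S(u)$.

We claim that, for large $C_0$ and all $u\in\Theta$,

$$\frac1N\sum_nE_{n-1}r_n(u)\le\frac{8\eta}N\sum_nE_{n-1}r_n^-(u)+\eta\delta. \tag{26}$$

At a coarse level, expanding $\|\theta_{n+1}-u\|^2$ in (12) and summing gives $\sum_nr_n(u)\le3\Gamma\sqrt N$. By (15), the left side of (26) is then at most $C\Gamma\sqrt{\Lambda/N}\le\eta\delta$.

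At a fine level, write $\psi(x)=(1-\eta)x^+-(1+\eta)x^-$. Apply Lemma 2 to $\pm r_n/\Gamma$ with $\chi=\eta$, and combine it with Lemma 3. This gives

$$\sum_nE_{n-1}r_n(u)\le3\eta\sum_nE_{n-1}|r_n(u)|+C\Gamma\sqrt p\,\Lambda_1^2.$$

Now (26) follows from $|r|=r+2r^-$ and $N\ge C_0\Lambda^4\sqrt p/\delta$.

Together, (24)–(26) yield

$$\bar\Delta+D_B(u)\le\Delta(u)+118\,\eta\,S(u)\le\Delta(u)+S(u)/4.$$

Rearranging,

$$\tfrac34\bar\Delta+D_B(u)\le\tfrac54\Delta(u)+\tfrac12\delta.$$

This proves (18). Taking $u$ with $\Delta(u)=0$ gives $\bar\Delta\le\delta$, and (20) follows by convexity.

*The SC step.* Fix $v\in V_0$, and let $X_n(u)$ be the $n$th summand in (14). Given the earlier steps, these affine functions are iid with mean $a_B-a_A$, and $X_n/8$ is normalized. The difference of the two tangents is also a difference of two remainders. So (18), (21), (8) and (10) give, for every $w\in B$,

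$$E|X_n(u)|\le2[D_A(u)+D_B(u)]\le38[\Delta(w,u)+\delta].$$

At a fine level, apply Lemma 2 to $\pm X_n/8$, with $\chi=\eta\delta_K/(76(K+1)\delta)$. By (11), for large $C_0$, the error of the sample mean is at most

$$38\chi[\Delta(w,u)+\delta]+\frac{C\sqrt p\,\Lambda_1^2}{\chi N}\le\frac{\eta[\Delta(w,u)+\delta_K]}{2(K+1)}+\frac{\eta\delta_K}{4(K+1)}.$$

At a coarse level, (15) bounds the error by the last term alone. In both cases the error is 8-Lipschitz in $v$, so passing from $V_0$ to $V$ adds at most $\eta\delta_K/(4(K+1))$. Adding the error of $\hat a_A$ proves (19) and completes the induction.

*The output.* At level $K$, (18) and (20) give $D_B(\bar\theta_B)\le3\delta_K$. By (7) and (19),

$$|\hat\Psi_B-G(w_B,\bar\theta_B)|\le4\delta_K.$$

The definition of $G$ then gives $\ell(v,\hat\theta(v))\le\hat\Phi(v)+4\delta_K$. For a cube $B$ containing $w_v$, (20), (9) and (10) give $\hat\Psi_B+\|v-w_B\|^2\le\Phi(v)+6\delta_K$. Thus, for all $v$,

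$$\Phi(v)\le\ell(v,\hat\theta(v))\le\hat\Phi(v)+4\delta_K\le\Phi(v)+10\delta_K.$$

This implies (2). It implies (3) when $\hat\Phi$ is minimized over all the cubes of Section 2.1.

Finally, the number of runs is at most

$$C\kappa^d\sum_{k=0}^K2^{kd}N_k\le C\kappa^d\Lambda^4\epsilon^{-2}\sum_{k=0}^K\delta_k^{-d/2}\min(1,\sqrt p\,\delta_k)\le C\kappa^d\Lambda^5\mathcal N.\qquad∎$$

**Remark 2** The proof does not need independence between cubes of the same level. If they share their inputs, only $C\kappa^d\Lambda^5\epsilon^{-2}$ inputs are generated. The rest of the cost comes from rerunning them at other values of $\theta$.

### 3.2. Lower Bounds

We now allow any randomized algorithm that knows $f$, $\Theta$ and $\epsilon$, and chooses each pair $(y,\theta)$ from the earlier answers. Some condition on the inputs is needed, since $f$ might not depend on $v$ at all.

**Assumption 2** *Assumption 1(i, iii) holds, and $\Theta$ is the unit ball. The input $Y=(Y^{(1)},Y^{(2)},U)$ has independent components. The first two have the same law, and $U$ is uniform on $(0,1]$. There is a measurable map $\tau$ into the unit ball of $\mathbb R^d$ such that the range of $\mu(v)=E_v\tau(Y^{(1)})$ has nonempty interior.*

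The last condition holds if the Fisher information is nonsingular at an interior point of $V$: take for $\tau$ a multiple of the score at that point. The variable $U$ represents the random numbers whose law does not involve $v$.

In this subsection, $\Lambda=\log(1/\epsilon)$, and constants may also depend on $f$. Terms written $o(1)$ tend to zero with $\epsilon$, uniformly in $p$. The auxiliary symbols of Section 3.1 are free for reuse.

**Proposition 2** *Under Assumption 2, there are $c,\epsilon_0>0$, independent of $p$, such that the following holds for $\epsilon\le\epsilon_0$. Suppose that an algorithm uses at most $\bar T$ runs and achieves (3) with probability at least $2/3$, for every $L$ satisfying Assumption 1(ii).*

*(a) If $d\le2$ or $p\ge\Lambda$, then $\bar T\ge\mathcal N/\Lambda^{d+5}$.*

*(b) If $p\ge d+3$, then $\bar T\ge c\,\epsilon^{-(1+d/2)(1-d/(p-2))}$.*

*(c) Suppose that $p\ge d\Lambda$, and that $U$ is drawn afresh at each run, after the other arguments have been chosen. Then $\bar T\ge c\,\epsilon^{-2-d/2}/\Lambda^2$.*

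Part (b) shows that, for $d\ge3$, the order $\epsilon^{-2}$ is already unattainable in a large enough fixed dimension; for $d=3$, $p=18$ suffices. Part (c) covers SA with new inputs at each step, however the runs are reweighted afterwards. It thus applies to the schemes of [5] when they use independent runs. In that regime, rerunning inputs is necessary to beat the grid, and by Proposition 1, running each input twice is enough. Since (2) gives (3) with accuracy $4\epsilon$, the bounds also transfer to the "what-if" problem.

**Proof:** We construct many candidate minima such that a run informs about only one of them. A similar use of spherical caps appears in [6].

We work on the ball of radius 2, with values and subgradients bounded by an absolute constant. Rescaling restores Assumption 1(ii). The required accuracy then becomes $\bar\epsilon=C_2\epsilon$, with $C_2$ absolute. We may assume $\bar T\le\epsilon^{-2-d/2}$, since otherwise there is nothing to prove.

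*The common construction.* The numbers $\pi,r\in(0,1]$ and the integers $l\ge2$ and $m\ge0$ will be chosen in each part, so that

$$h=\sqrt{8\pi r}$$

tends to zero with $\epsilon$. By Assumption 2, there are $J=\lceil c_1h^{-d}\rceil$ points $s_j=\mu(v_j)$ at mutual distances at least $h$. Let $j(v)$ be the index of a point nearest to $\mu(v)$.

On the unit sphere of $\mathbb R^l$, a cap of chordal radius $\sigma\le1$ has normalized area at most $\sigma^{l-1}$. So, if $\sigma\le J^{-1/(l-1)}$, a maximal packing provides unit vectors $e_1,\ldots,e_J$ at mutual distances at least $\sigma$. Put $\rho=\sigma^2/16$. Since $\|e_i+e_j\|\le2(1-2\rho)$ for $i\ne j$, the cones

$$\mathcal C_j=\{z:\langle e_j,z\rangle>(1-2\rho)\|z\|\}$$

are disjoint.

Write $\theta=(s,t,z,x)\in\mathbb R^d\times\mathbb R\times\mathbb R^l\times\mathbb R^m$, ignoring any further coordinates. Define

$$\Theta_0=\operatorname{conv}\{(s_j,\|s_j\|^2,re_j):j\le J\}\times[-m^{-1/2},m^{-1/2}]^m,$$

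where the last factor is omitted if $m=0$. Let

$$L(y,\theta)=t-2\langle s,\tau(y^{(1)})\rangle+\langle\tau(y^{(1)}),\tau(y^{(2)})\rangle+4\operatorname{dist}(\theta,\Theta_0)+P_{\lceil RU\rceil}(z,x).$$

Only the convex functions $P_1,\ldots,P_R$ are unknown to the algorithm. They will be uniformly bounded and Lipschitz. They are iid given some hidden variables, which include a uniformly distributed index $j^*$.

Let $\bar P$ be their conditional mean, and define $\bar\ell$ and $\bar\Phi$ by using $\bar P$ in their place. By the uniform law of large numbers, we can take $R$ so large that $\sup|\ell-\bar\ell|\le\bar\epsilon/4$ with probability $1-o(1)$. Suppose that, with probability $1-o(1)$,

$$\bar\Phi(v)>\bar\Phi(v_{j^*})+2\bar\epsilon\qquad\text{whenever }j(v)\ne j^*. \tag{27}$$

Then the algorithm must have $\Pr[j(\hat v)=j^*]\ge2/3-o(1)$.

In each part, $\bar P$ is $\sqrt2$-Lipschitz. As $\sqrt5+\sqrt2<4$, the minimum of $\bar\ell(v,\cdot)$ is attained in $\Theta_0$. At a point of $\Theta_0$ with convex weights $\lambda_i$, and with $j=j(v)$,

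$$\bar\ell-\bar P=\sum_i\lambda_i\|s_i-\mu(v)\|^2\ge(1-\lambda_j)h^2/4=2\pi r(1-\lambda_j).$$

Also, $\langle e_j,z\rangle\ge r-2r(1-\lambda_j)$. Consequently, for $j=j(v)$ and any number $M$,

$$\bar P\ge\pi[\langle e_j,z\rangle-(1-\rho)r-M]\ \text{ on }\Theta_0\quad\Longrightarrow\quad\bar\Phi(v)\ge\pi(\rho r-M). \tag{28}$$

For parts (a) and (b), we use a table of entries $(I_{\omega j},\xi_{\omega j})$, where $I_{\omega j}\in\{0,1\}$ and $\|\xi_{\omega j}\|\le1$. Set

$$P_\omega(z,x)=\max\Big\{0,\ \|z\|-r,\ \max_{j:I_{\omega j}=1}\big[\langle e_j,z\rangle-(1-\rho)r+\langle\xi_{\omega j},x\rangle\big]\Big\}. \tag{29}$$

The simulator reports the gradient of the first maximal term. If $z\notin\mathcal C_j$ and $\langle\xi_{\omega j},x\rangle<\rho r$, then the $j$th term is strictly less than

$$(1-2\rho)(\|z\|-r)\le\max(0,\|z\|-r). \tag{30}$$

That entry then has no effect on the answer.

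*Part (b).* Take $m=0$, $r=1$, $l=p-d-1$ and $\sigma=J^{-1/(l-1)}$. Let the $I_{\omega j}$ be independent Bernoulli variables of mean $\pi$, and then set column $j^*$ to zero.

By (30), $\bar\Phi(v_{j^*})\le0$. By (28), $\bar\Phi(v)\ge\pi\rho$ if $j(v)\ne j^*$. Since $\pi\rho\ge ch^{2+2d/(l-1)}$, we obtain (27) by choosing $h^{2+2d/(l-1)}=C\epsilon$ with $C$ large.

By (30) again, each run reads at most one entry. Run the algorithm on the table as it was before column $j^*$ was erased. This execution is independent of $j^*$, and the expected number of columns in which it reads a 1 is at most $\pi\bar T$. It agrees with the true execution unless $j^*$ is one of those columns. Hence

$$\Pr[j(\hat v)=j^*]\le(1+\pi\bar T)/J.$$

It follows that $\bar T\ge J/(2\pi)\ge ch^{-2-d}$, which is (b).

*Part (a).* Suppose first that $q<\Lambda^{10}$. If $d\ge3$ and $p\ge\Lambda$, part (b) gives $\bar T\ge c\epsilon^{-1-d/2}$, which suffices. If $d\le2$, the classical bound $\bar T\ge c\epsilon^{-2}$ suffices. To obtain it, let $L$ be the first coordinate of $\theta$ times a sign indexed by $\lceil RU\rceil$. Take these signs iid with mean either $4\epsilon$ or $-4\epsilon$. For large $R$, solving (3) distinguishes the two means, and that requires $c\epsilon^{-2}$ signs.

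Now suppose that $q\ge\Lambda^{10}$. Take $\sigma=1/2$, $l=1+\lceil\log_2J\rceil$, and

$$m=\lfloor q/\Lambda^3\rfloor,\qquad r=\frac\Lambda{\sqrt m},\qquad k=\lceil\Lambda\rceil,\qquad\beta=\frac{8k^2\bar\epsilon}\pi,\qquad\pi_0=\frac{32k^2\bar\epsilon}{\rho r}.$$

Choose $\pi=1$ if $d=1$, and $\pi=\pi_0$ if $d\ge2$. For small $\epsilon$, we have $\Lambda^{5/2}\epsilon\le r\le2\Lambda^{-5/2}$. It follows that $\pi_0\le1$, $\beta\le\rho r/4$, $J\le C\epsilon^{-d/2}$, and $d+1+l+m\le p$.

To conceal which candidate is best, we match moments, following [15]. Let $X$ be binomial with parameters $2k$ and $1/2$. Consider the two laws of $\beta(X-k)/k$ given the parity of $X$. For a function $\phi$ of $X$, the two conditional expectations differ by

$$2^{1-2k}\sum_{i=0}^{2k}(-1)^i\binom{2k}i\phi(i).$$

This vanishes for polynomials of degree less than $2k$. The second difference of $\phi(i)=|i-k|$ is twice a unit mass, so for this $\phi$ the expression has absolute value $4^{1-k}\binom{2k-2}{k-1}\ge1/(2k)$. We thus have laws $\Pi_0,\Pi_1$ on $[-\beta,\beta]$ with equal moments of order less than $2k$, and

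$$\int|u|\,d\Pi_1-\int|u|\,d\Pi_0\ge\frac\beta{2k^2}=\frac{4\bar\epsilon}\pi. \tag{31}$$

Draw hidden variables $u_{ji}$, for $j\le J$ and $i\le m$, independently from $\Pi_1$ if $j=j^*$ and from $\Pi_0$ otherwise. Given these, let all the variables of the table be independent. Each $I_{\omega j}$ is Bernoulli with mean $\pi$. Coordinate $i$ of $\xi_{\omega j}$ equals $\pm m^{-1/2}$, with mean $u_{ji}m^{-1/2}$.

For fixed $\|x\|\le2$, the conditional mean of $\langle\xi_{\omega j},x\rangle$ is at most $2\beta\le\rho r/2$ in absolute value. So Hoeffding's inequality gives, conditionally on the hidden variables,

$$\Pr[|\langle\xi_{\omega j},x\rangle|\ge\rho r]\le\alpha_0:=2e^{-\rho^2\Lambda^2/32}. \tag{32}$$

We first check (27). Let $M_j=m^{-1}\sum_i|u_{ji}|$. Outside an event of probability $2Je^{-m/(128k^4)}=o(1)$, every $M_j$ is within $\beta/(16k^2)$ of its mean given $j^*$. Then (31) gives $\pi(M_{j^*}-M_j)\ge3\bar\epsilon$ for all $j\ne j^*$.

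Since $P_\omega$ is at least $I_{\omega j}$ times the $j$th term in (29), (28) applies with $M=M_j$. For the opposite bound, take vertex $j^*$ and $x_i=-\operatorname{sign}(u_{j^*i})/\sqrt m$. By (30) and (32), $P_\omega=I_{\omega j^*}(\rho r+\langle\xi_{\omega j^*},x\rangle)$ at this point, except with probability at most $J\alpha_0$. Therefore

$$\bar\Phi(v_{j^*})\le\pi(\rho r-M_{j^*})+4J\alpha_0.$$

As $J\alpha_0=o(\epsilon)$, (27) holds.

Next, modify the simulator. A run in row $\omega$ with $z\in\mathcal C_j$ reveals $(I_{\omega j},I_{\omega j}\xi_{\omega j})$, and every run is answered from (29) with the unrevealed entries deleted. Given the hidden variables and the history, unrevealed entries keep their original law. By (30) and (32), the original and modified executions agree with probability at least $1-\bar TJ\alpha_0=1-o(1)$.

The modified experiment can be generated as follows. Each newly revealed entry receives an independent Bernoulli flag. If the flag is 1, the entry takes the next vector from a sequence attached to its column.

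Compare this with the *null* experiment, in which column $j^*$ also uses $\Pi_0$. Let $n=\lfloor\beta^{-2}\rfloor$. Relative to the uniform law, $n$ independent signs $\varsigma_i$ of mean $u$ have density $\prod_i(1+u\varsigma_i)$. Expand this product and use the matching moments. The squared $L^2$ distance between its two mixtures is at most

$$4\sum_{i\ge2k}\binom ni\beta^{2i}\le\frac8{(2k)!}.$$

Summing over the $m$ coordinates, the laws of the first $n$ vectors of column $j^*$ differ in total variation by at most $m\sqrt{2/(2k)!}=o(1)$. Outside an event of that probability, the two experiments can be coupled to agree until that column uses more than $n$ vectors.

The null execution is independent of $j^*$, and uses at most $\pi\bar T$ vectors in expectation. Hence

$$\Pr[j(\hat v)=j^*]\le\frac1J+\frac{\pi\bar T}{nJ}+o(1).$$

It follows that

$$\bar T\ge\frac{nJ}{2\pi}\ge\frac{c\,\pi\,(\pi r)^{-d/2}}{k^4\epsilon^2}.$$

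The right side is at least $c\mathcal N\Lambda^{-21/4}$ if $d=1$, and at least $c\mathcal N\Lambda^{-d-9/2}$ if $d\ge2$. This proves (a).

*Part (c).* Take $m=0$, $r=1$, $\sigma=1/2$, $\pi=3\bar\epsilon/\rho$ and $l=1+\lceil\log_2J\rceil$. Then $d+1+l\le d\Lambda$ for small $\epsilon$. Let

$$P_\omega(z)=\pi\max\Big\{0,\ \|z\|-1,\ \max_{j\ne j^*}[\langle e_j,z\rangle-(1-\rho)]\Big\}+\langle\zeta_\omega,(1,z)\rangle.$$

Here $\zeta_\omega$ is a centered normal vector with covariance $\Lambda^{-2}I_{l+1}$, replaced by zero if its norm exceeds 1. It has mean zero, so (27) holds as in part (b).

The replacement has probability at most $e^{-c\Lambda^2}$. For large $R$, no row is drawn twice, except with probability $o(1)$. Up to an error $o(1)$, each run therefore reveals the intercept and slope of a tangent to $\bar P$, with independent normal noise added.

Compare this with the null experiment in which the index $j^*$ is not omitted. A run contributes at most $C\pi^2\Lambda^2$ to the relative entropy if $z\in\mathcal C_{j^*}$, and nothing otherwise. Averaged over $j^*$, the relative entropy of the null law with respect to the true law is thus at most $C\pi^2\Lambda^2\bar T/J$. Pinsker's inequality gives

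$$\Pr[j(\hat v)=j^*]\le1/J+C\pi\Lambda\sqrt{\bar T/J}+o(1).$$

Hence $\bar T\ge cJ/(\pi\Lambda)^2$, which proves (c). ∎

### 3.3. Steady-State Performance: an Illustration

Queueing models usually have unbounded scores and an infinite horizon. Under the following conditions, both features cost only logarithmic factors.

**Corollary 1** *Let Assumption 1(i) hold. Let $Y_1,Y_2,\ldots$ be iid, with a density as in Assumption 1(iii), except that $\kappa$ is replaced by a function $S(y)\ge1$ with $\sup_vE_ve^{cS(Y_1)}<\infty$. Let $L_t(Y_1,\ldots,Y_t,\theta)$ be convex in $\theta$, with value and subgradient obtained in $t$ simulation steps. Suppose that, uniformly on $V\times\Theta$,*

$$|L_t|+\|\nabla_\theta L_t\|\le C\Big(\sum_{i\le t}S(Y_i)\Big)^C,\qquad|E_vL_t-\ell(v,\theta)|\le Ce^{-ct}.$$

*Then (2) and (3) can be achieved for the steady-state mean $\ell$, with probability at least $1-\alpha$, in $\mathcal N$ times a polynomial in $\log(e/(\epsilon\alpha))$ steps. The polynomial depends only on $d$ and the constants in these hypotheses.*

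**Proof:** Choose $H=O(\log(e/\epsilon))$ so that $|E_vL_H-\ell|\le\epsilon/8$. Condition each of the first $H$ inputs on $S\le b$. The excluded event has probability at most $CHe^{-cb}$. By the Cauchy–Schwarz inequality, conditioning changes $E_vL_H$ by at most $C(Hb)^Ce^{-cb/2}$, with a larger $C$. This is at most $\epsilon/8$ for some $b=O(\log(e/\epsilon))$.

The logarithm of the conditioned joint density has gradient at most $2Hb$ and Hessian at most $4Hb^2$ in norm. So Assumption 1(iii) holds with $\kappa=3Hb$. Let $M=C(Hb)^C$, and apply Proposition 1 to $L_H/M$ with accuracy $\epsilon/(2M)$. This multiplies $\mathcal N$ by at most $(2M)^{2+d/2}$, and each run takes $H$ steps. ∎

**Example 1** The test problem of [5] is an $M/D/1$ queue with arrival rate $v\in[0.1,1.3]$ and service time $\theta\in[0.1,0.7]$. The objective is the mean sojourn time plus $1/v+1/\theta$. The mean sojourn time is

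$$\theta+\frac{v\theta^2}{2(1-v\theta)},$$

and its Hessian has determinant $-\theta^2/(1-v\theta)^5<0$. At $(1.3,0.7)$, the Hessian of the whole objective has diagonal entries of about 471 and 1789, and off-diagonal entries of about 960. It is indefinite there, so even this problem is not jointly convex on its feasible set.

With interarrival times $Y_i$, take

$$L_t=\frac1\theta+\theta+\max_{0\le j\le t}\sum_{i=j+1}^t(\theta-Y_i).$$

This is convex in $\theta$, with value and slope $O(t)$. After rescaling $v$, we may take $S(y)=1.2(10+y)$. Moreover,

$$E_ve^{(\theta-Y_1)/10}\le\frac{e^{0.07}}{1+1/13}<1.$$

The bias of $L_t$ is at most $\sum_{j>t}E_v\big(\sum_{i\le j}(\theta-Y_i)\big)^+$, so it decays geometrically, uniformly in the parameters. Corollary 1 applies, and the known term $1/v$ can be added to $\hat\Phi$ afterwards. With $\epsilon^{-2}$ simulated customers, up to logarithmic factors, we obtain an $\epsilon$-optimal service time for every arrival rate, and a globally $\epsilon$-optimal pair.

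Three questions remain open.

1. For $d\ge3$ and fixed $p$, there is a gap between the upper exponent $1+d/2$ and the exponent in Proposition 2(b). The gap vanishes as $p\to\infty$.

2. We have counted simulation runs only, and have not tried to make the constants practical. Algorithm 1 also maximizes functions of $d$ variables and computes means of log-concave densities. We have not analyzed the arithmetic cost of those operations.

3. Our constants grow at least exponentially with $d$. The complexity is not determined when $d$ grows with $p$ or $1/\epsilon$.
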